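\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}

\begin{document}

\title{Worst-case mixing times of the micro-macro Markov chain Monte Carlo method with inexact reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how slowly the micro-macro Markov chain Monte Carlo method (mM-MCMC) can mix, from its worst initial state, when the reconstruction is not exact. Suppose that the macroscopic sampler mixes in $T$ steps, and that the importance weight of a reconstructed sample is at most $1$ and has mean at least $\alpha$ at every reaction coordinate value. For fixed $\alpha<1$, we prove that the largest possible total variation mixing time is $S(\alpha)^{T+O(\sqrt T)}$, where $S(\alpha)>1$ is Specht's ratio. The lower bound is attained with Langevin proposals for one reaction coordinate in a smooth, non-convex single well. A mixing time of order $T$ is guaranteed if and only if $1-\alpha=O(T^{-1/2})$. With Brownian proposals for $n$ reaction coordinates, and $n$ and $\alpha$ fixed, the mixing time is at most $T^{n+1}$ up to logarithmic factors. We show that this exponent is optimal for $n=1$ when discontinuous potentials are allowed.
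\end{abstract}

\section{Introduction}\label{sec:intro}

The equilibrium properties of a molecule with positions $x\in\R^d$ and potential energy $V$ are averages over the Gibbs measure $d\mu\propto\exp(-\beta V(x))\,dx$. Stiff bonds force Markov chain Monte Carlo (MCMC) methods to take small steps, even when the interest lies in a few slow reaction coordinates $z=\xi(x)\in\R^n$. The micro-macro MCMC method (mM-MCMC) of Vandecasteele and Samaey~\cite{VS} makes its moves in these coordinates. It (i) takes a Metropolis--Hastings step $\D$ for an approximation $\bar\mu_0$ to the marginal distribution $\mu_0$ of $z$; (ii) if that step is accepted, draws a microscopic state from an approximation $\bar\nu(\cdot|z)$ to the conditional distribution $\nu(\cdot|z)$; and (iii) corrects both approximations with a second accept/reject step.

The reconstruction is called exact when $\bar\mu_0=\mu_0$ and $\bar\nu=\nu$. In that case, and when the range of $\xi$ is compact, the mM-MCMC kernel $\K$ satisfies~\cite[Theorem~2]{VS}
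\begin{equation}\label{eq:VS}
\norm{\K^t(\cdot|x)-\mu}_{TV}\le\norm{\D^t(\cdot|\xi(x))-\mu_0}_{TV}+\eta\,\kappa^t .
\end{equation}
The proof gives $\eta\le2$, with $\kappa$ the largest rejection probability of $\D$. Hence $\K$ mixes in $O(T)$ steps whenever $\D$ mixes in $T$ steps. Exact reconstruction is rarely available, and Vandecasteele and Samaey leave open whether a similar bound holds without it.

In this paper, we determine how much of~\eqref{eq:VS} survives. We measure the quality of $\bar\mu_0$ and $\bar\nu$ by one number $\alpha\in(0,1]$, defined in~\eqref{eq:accuracy}. It bounds the microscopic acceptance rate from below at every state, and $\alpha=1$ means exact reconstruction. Let $M(T,\alpha)$ be the supremum of the mixing time of mM-MCMC over all $\alpha$-accurate schemes whose macroscopic sampler mixes in at most $T$ steps. Mixing times are always taken in total variation, from the worst initial state. Our main result is that, for all $T\ge4$ and $0<\alpha<1$,
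\begin{equation}\label{eq:main}
\frac1{16}\,\alpha^{4\sqrt T}\ \le\ \frac{M(T,\alpha)}{T\,S(\alpha)^T}\ \le\ 41\,\alpha^{-2\sqrt T},
\qquad S(\alpha)=\frac{e^{u-1}}{u},\quad u=\frac{\log(1/\alpha)}{1-\alpha}.
\end{equation}
Since $S(\alpha)>1$, any fixed reconstruction error can make the mixing time exponential in $T$. The bounds are uniform in $\alpha$, so they also show that $1-\alpha=O(T^{-1/2})$ is exactly the accuracy needed to retain a mixing time of order $T$.

The experiments in~\cite{VS} use Langevin and Brownian macroscopic proposals, and the two have different worst cases. The lower bound in~\eqref{eq:main} is attained with Langevin proposals and $n=1$. With Brownian proposals and fixed $\alpha$, the mixing time is at most $T^{n+1}$ up to logarithms. For $n=1$, a discontinuous potential shows that the worst case is $T^{2+o(1)}$. All our lower bounds concern the burn-in from states of very high energy. They do not conflict with the variance gains measured in~\cite{VS}.

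The mM-MCMC method is related to delayed acceptance~\cite{CF}, to coupled coarse-graining~\cite{KKP} and to pseudo-marginal methods. For the latter, bounded weights are known to preserve uniform ergodicity~\cite{AR} and the spectral gap~\cite{AV}. Kim and Rao~\cite{KR} recently proved results of both kinds for Metropolis corrections of reversible proposals. Unbounded errors can destroy geometric ergodicity~\cite{BGLR}. The standard way to transfer uniform ergodicity is a step-by-step minorisation, which loses a factor $1/\alpha$ per step. By~\eqref{eq:main}, an exponential loss is unavoidable, but its true base is the smaller number $S(\alpha)$. A square-root tolerance was found earlier in a different problem, the stationary bias of perturbed Gibbs samplers on graphical models~\cite{LLS}.

The closest lower bounds are those of Ding and Peres~\cite{DP} and Hermon and Peres~\cite{HP}, who showed that a bounded change of edge weights can change the order of the mixing time of a random walk. We use their idea, which goes back to Benjamini~\cite{Ben}, that small biases accumulate and hide a shortcut from the walk. On bounded-degree graphs, the mixing time can grow from $T$ to order $T^2$ and no further~\cite[Remark~1.9]{HP}. Here the growth is exponential, with an exact base, and it occurs for a standard sampler on the real line. Our upper bound also answers a question in~\cite[Remark~1.10]{HP} on the smallest harmful perturbation; see Remark~\ref{rem:HP}.

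The paper proceeds as follows. Section~\ref{sec:setting} describes the method and proves two lemmas. In Section~\ref{sec:general}, we prove~\eqref{eq:main} and derive the accuracy threshold. Section~\ref{sec:brownian} treats Brownian proposals, with one calculation deferred to Appendix~\ref{app}. Section~\ref{sec:conclusion} lists the cases that remain open.

\section{The mM-MCMC method with inexact reconstruction}\label{sec:setting}

We first define the kernels and the accuracy $\alpha$ (Section~\ref{sub:kernels}). We then bound the spectral gap (Section~\ref{sub:gap}) and show where $S(\alpha)$ comes from (Section~\ref{sub:specht}). Throughout, $\beta=1$ and $G$ is a standard normal variable.

\subsection{Transition kernels and accuracy}\label{sub:kernels}

Let $H\subset\R^n$ be the range of $\xi$. The distribution $\bar\mu_0$ has a density $\bar\mu_0(z)\propto e^{-\bar A(z)}$ that is positive on $H$ and zero elsewhere. Given a proposal density $q_0$, put
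\[
\tilde q(z'|z)=q_0(z'|z)\min\left\{1,\frac{\bar\mu_0(z')\,q_0(z|z')}{\bar\mu_0(z)\,q_0(z'|z)}\right\},\qquad a(z)=\int_H\tilde q(z'|z)\,dz'.
\]
The macroscopic kernel is $\D(dz'|z)=\tilde q(z'|z)\,dz'+(1-a(z))\,\delta_z(dz')$. \emph{Langevin} proposals are $\mathcal N(z-\Delta t\,\nabla\bar A(z),\,2\Delta t\,I)$, and \emph{Brownian} proposals are $\mathcal N(z,\,2\Delta t\,I)$.

The reconstruction distribution $\bar\nu(\cdot|z)$ is a probability measure on $\{\xi=z\}$. For a measure $\lambda$ on $H$, we write $\lambda\bar\nu=\int\bar\nu(\cdot|z)\,\lambda(dz)$, and we set $\bar\mu=\bar\mu_0\bar\nu$. We call the scheme \emph{$\alpha$-accurate} if $\mu\propto w\,\bar\mu$ for a weight $w$ with
\begin{equation}\label{eq:accuracy}
0<w\le1\qquad\text{and}\qquad m(z):=\int w(x)\,\bar\nu(dx|z)\ge\alpha\quad\text{for all }z\in H.
\end{equation}
For instance, using the exact free energy and doubling the variance of two Gaussian bond lengths gives $\alpha=1/2$.

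The microscopic acceptance probability of~\cite{VS} is $\alpha_F(x'|x)=\min\{1,w(x')/w(x)\}$. From $x$, the kernel $\K$ \emph{moves} according to
\[
\tilde q(z'|\xi(x))\,dz'\ \bar\nu(dx'|z')\ \alpha_F(x'|x),
\]
and it stays at $x$ otherwise. It is reversible with respect to $\mu$. Since $\alpha_F(x'|x)\ge w(x')$ and $\nu=w\bar\nu/m$, we have
\begin{equation}\label{eq:minor}
\alpha_F(x'|x)\,\bar\nu(dx'|z')\ge\alpha\,\nu(dx'|z'),\qquad
h(x,z'):=\int\alpha_F(x'|x)\,\bar\nu(dx'|z')\in[\alpha,1].
\end{equation}
The measure $w\bar\mu=m\,\bar\mu_0\nu$ has total mass in $[\alpha,1]$. Therefore
\begin{equation}\label{eq:compare}
w\bar\mu\le\mu\le\bar\mu/\alpha,\qquad \bar\mu_0\nu\le\mu/\alpha .
\end{equation}
Finally, $\tmix(\K)$ is the least $t$ with $\sup_x\sup_B|\K^t(B|x)-\mu(B)|\le1/4$. We define $\tmix(\D)$ in the same way, with $\bar\mu_0$ in place of $\mu$.

\subsection{The spectral gap}\label{sub:gap}

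Close to equilibrium, inexact reconstruction costs little. The following comparison adapts~\cite[Propositions~8 and~10]{AV} to both ends of the spectrum.

\begin{lemma}\label{lem:gap}
If the scheme is $\alpha$-accurate and $\tmix(\D)\le T$, then $a(z)\ge3/(4T)$ for all $z$. Moreover, $\K$ has norm at most $1-\gamma$ on the mean-zero functions in $L^2(\mu)$, where $\gamma=\alpha^2/(2T)$.
\end{lemma}

\begin{proof}
Since $\bar\mu_0$ has no atoms, $1-Ta(z)\le(1-a(z))^T\le1/4$. This is the first claim.

Let $\Pi$ denote averaging over $\bar\mu_0$. The self-adjoint operator $\D^T-\Pi$ has norm at most $1/2$ on $L^\infty$, hence on $L^1$ and, by interpolation, on $L^2$. Thus $\norm{\D-\Pi}_2\le2^{-1/T}\le1-1/(2T)$.

Let $\K_0$ be the mM-MCMC kernel with exact reconstruction for the target $\tilde\mu=\bar\mu_0\nu$. It acts as $\D$ on functions of $z$, and as multiplication by $1-a$ on their orthogonal complement. Its norm on mean-zero functions is therefore at most $1-1/(2T)$. By~\eqref{eq:minor}, $\K\ge\alpha\K_0$. Since $\alpha\le m\le1$, we obtain for either sign
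\[
\frac12\iint\big(f(x)\pm f(x')\big)^2\,\K(dx'|x)\,(m\tilde\mu)(dx)
\ \ge\ \alpha^2\langle f,(I\pm\K_0)f\rangle_{\tilde\mu}
\ \ge\ \gamma\min_{c}\int(f-c)^2\,m\,d\tilde\mu .
\]
As $\mu\propto m\tilde\mu$, this reads $\langle f,(I\pm\K)f\rangle_\mu\ge\gamma\operatorname{Var}_\mu(f)$.
\end{proof}

\subsection{Specht's ratio and a change of measure}\label{sub:specht}

For $0<\alpha<1$, write $\delta=\log(1/\alpha)$ and
\begin{equation}\label{eq:s}
s=\max_{0\le p\le1}\big\{p\delta+\log(1-p+\alpha p)\big\}.
\end{equation}
The maximum is attained at $p=1/(1-\alpha)-1/\delta\in(0,1)$, and $e^s=S(\alpha)$. This is Specht's ratio~\cite{Specht}, the largest quotient of an arithmetic and a geometric mean of numbers in $[\alpha,1]$. For example, $S(1/2)\approx1.06$. Clearly $s\le\delta$, and Hoeffding's lemma gives $s\le\delta^2/8$. A Taylor expansion shows that $s\sim\delta^2/8$ as $\alpha\to1$.

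\begin{lemma}\label{lem:change}
Let $\PP$ and $\QQ$ be laws of $(Z_1,\dots,Z_T)$ with $d\PP/d\QQ=\prod_{i=1}^Tg_i(Z_1,\dots,Z_i)$. Assume that, given $Z_1,\dots,Z_{i-1}$, the factor $g_i$ has $\QQ$-mean $1$ and any two of its values differ by a factor of at most $1/\alpha$. Then
\[
\QQ\big(d\PP/d\QQ\ge\theta\big)\ge1-e^{-2},\qquad\text{where }\ \theta=e^{-Ts-\delta\sqrt T}.
\]
\end{lemma}

\begin{proof}
Condition on the past, and take expectations under $\QQ$. We can write $g_i=h/\E h$ with $h\in[\alpha,1]$, and $\E h=1-p+\alpha p$ for some $p\in[0,1]$. Concavity gives $\log h\ge-\delta(1-h)/(1-\alpha)$. Hence $\E[-\log g_i]\le\log(1-p+\alpha p)+p\delta\le s$. Also, $-\log g_i$ ranges over an interval of length at most $\delta$.

By the Azuma--Hoeffding inequality~\cite{Hoeffding}, a sum of $T$ martingale differences with conditional range at most $\delta$ exceeds $r$ with probability at most $\exp(-2r^2/(T\delta^2))$. Take $r=\delta\sqrt T$.
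\end{proof}

\section{Worst-case mixing time of mM-MCMC}\label{sec:general}

In Section~\ref{sub:upper}, we prove the upper bound in~\eqref{eq:main} for every proposal density. Section~\ref{sub:lower} constructs the matching example, and Section~\ref{sub:threshold} combines the two.

\subsection{Upper bound for arbitrary macroscopic proposals}\label{sub:upper}

\begin{theorem}\label{thm:upper}
Let $0<\alpha<1$. Every $\alpha$-accurate scheme with $\tmix(\D)\le T$ satisfies
\[
\tmix(\K)\le41\,T\,S(\alpha)^T\,\alpha^{-2-\sqrt T}.
\]
\end{theorem}

The bound improves on $\alpha^{-T}$ because a microscopic rejection, by itself, only causes a delay. The exponential cost comes from the bias in the direction of the accepted moves. We therefore compare the two chains move by move, and return to real time at the end.

For that last step, we use Starr's maximal inequality~\cite{Starr}: every reversible Markov kernel satisfies $\norm{\sup_{i\ge0}|\K^{2i}f|}_2\le2\norm f_2$. We take its use for passing from stopping times to mixing times from Basu, Hermon and Peres~\cite{BHP}.

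\begin{proof}
(i) \emph{The sequence of moves.} Let $(X_t)$ be the chain started at $x$. Let $Y_0=x,Y_1,\dots$ be the states entered by its successive moves, and put $Z_i=\xi(Y_i)$. Let $\PP$ be the law of $(Z_1,\dots,Z_T)$, and let $\QQ$ be the law of $T$ steps of the kernel $J=\tilde q/a$ from $Z_0$.

Given $Y_0,\dots,Y_{i-1}$, the density of $Z_i$ with respect to $J(\cdot|Z_{i-1})$ is proportional to $h(Y_{i-1},\cdot)\in[\alpha,1]$. Given only $Z_0,\dots,Z_{i-1}$, it is an average of such densities, so any two of its values still differ by a factor of at most $1/\alpha$. Hence Lemma~\ref{lem:change} applies.

We attach an artificial clock to the path. Given the path, let $\zeta_0,\zeta_1,\ldots\in\{1,2,\dots\}$ be independent geometric variables with means $1/a(Z_i)$, and put
\[
N=\min\{i:\zeta_0+\dots+\zeta_i>T\}\le T .
\]
Under $\QQ$, the variable $Z_N$ has law $\D^T(\cdot|Z_0)$. The minimum of the two measures $\QQ(Z_N\in\cdot\,,\ d\PP/d\QQ\ge\theta)$ and $\bar\mu_0$ thus has mass at least $3/4-e^{-2}>3/5$. Scale it down to a measure $\lambda\le\bar\mu_0$ of mass $3/5$. Since $\lambda$ has no atom at $Z_0$,
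\begin{equation}\label{eq:lambda}
\PP(Z_N\in\cdot\,,\ N\ge1)\ge\theta\lambda .
\end{equation}
The event $\{N=i\}$ depends only on $Z_0,\dots,Z_i$ and the clock. Given these variables and $Y_0,\dots,Y_{i-1}$, where $i\ge1$, the law of $Y_i$ is at least $\alpha\nu(\cdot|Z_i)$ by~\eqref{eq:minor}. So the law of $Y_N$ is at least $\alpha\theta\,\lambda\nu$.

\smallskip
(ii) \emph{Repeated trials.} Call the run up to move $N$ a trial. Declare it successful with a probability equal to the density of $\alpha\theta\,\lambda\nu$ with respect to the law of $Y_N$, evaluated at $Y_N$. These densities can be chosen measurable in $x$. A trial succeeds with probability $3\alpha\theta/5$. By~\eqref{eq:compare}, the final state of a successful trial has law $\frac53\lambda\nu\le\frac5{3\alpha}\mu$.

The real holding time at $Y_i$ has conditional mean at most $1/(\alpha a(Z_i))$, and the event $\{N\ge i\}$ is determined before $\zeta_i$ is drawn. The expected length of a trial is thus at most $\alpha^{-1}\E\sum_{i\le N}\zeta_i$. By lack of memory and Lemma~\ref{lem:gap}, this sum exceeds $T$ by at most $4T/3$ on average. A trial therefore lasts at most $7T/(3\alpha)$ steps on average.

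Repeat trials, each from the end point of the previous one, until the first success. This defines a randomised stopping time $\tau$ with
\[
\E\tau\le\frac{7T}{3\alpha}\cdot\frac5{3\alpha\theta}\le\frac{4T}{\alpha^2\theta},\qquad \operatorname{Law}(X_\tau)\le\frac5{3\alpha}\,\mu .
\]

(iii) \emph{A fixed time.} Let $t_1=\lceil32T/(\alpha^2\theta)\rceil$ and $t_2=\lceil(7+\delta)T/\alpha^2\rceil$. For a measurable set $B$, put $f=1_B-\mu(B)$, so that $\norm f_2\le1/2$. Starr's inequality, applied to $\K^{t_2}f$ and $\K^{t_2+1}f$, and Lemma~\ref{lem:gap} give $\norm{\sup_{i\ge t_2}|\K^if|}_2\le2e^{-\gamma t_2}$. By the strong Markov property,
\[
|\K^{t_1+t_2}f(x)|\le\PP(\tau>t_1)+\E\sup_{i\ge t_2}|\K^if(X_\tau)|
\le\frac18+2\sqrt{\frac5{3\alpha}}\;e^{-(7+\delta)/2}<\frac14 .
\]
Since $7+\delta\le7/\theta$, we have $t_1+t_2\le41T/(\alpha^2\theta)$, which is the stated bound.
\end{proof}

\begin{remark}\label{rem:HP}
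Hermon and Peres change the order of the mixing time $T$ of a lazy random walk by multiplying edge weights by $1+\delta$, where $\delta\sqrt T\to\infty$ arbitrarily slowly. They ask how small $\delta$ can be~\cite[Remark~1.10]{HP}. Their range is optimal.

Indeed, multiply the weights of a finite connected network by factors in $[\alpha,1]$. Lemma~\ref{lem:change} applies to $T$ steps of the two lazy walks. As in~\eqref{eq:lambda}, every row of the perturbed $T$-step kernel dominates $\theta\lambda$, for a measure $\lambda$ of mass $3/5$ below the original stationary law. Any two rows overlap by at least $\theta/5$, so the perturbed mixing time is at most $8T/\theta\le8T\exp(\delta^2T/8+\delta\sqrt T)$. The roles of the two walks can be exchanged. Hence $\delta=O(T^{-1/2})$ never changes the order of the mixing time.
\end{remark}

\subsection{A matching lower bound with Langevin proposals}\label{sub:lower}

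\begin{theorem}\label{thm:lower}
Let $T\ge4$, $0<\alpha<1$ and $\epsilon>0$. Take $x=(z,y)\in\R^2$ and $\xi(x)=z$, with Langevin proposals of step $\Delta t=1$ and the reconstruction $y\sim\mathcal N(0,1)$.
\begin{itemize}
\item[(i)] There are smooth functions $V$ and $\bar A$, with $|\bar A'(z)-z|\le\epsilon|z|$ for all $z$, such that the scheme is $\alpha$-accurate, $\tmix(\D)\le T$ and
\begin{equation}\label{eq:lower}
\tmix(\K)\ge\tfrac1{16}\,T\,S(\alpha)^T\,\alpha^{4\sqrt T}.
\end{equation}
\item[(ii)] The same holds with an exact free energy, $\bar\mu_0=\mu_0$, if $\tmix(\D)\le T$ is replaced by $\tmix(\D)\le2T$.
\end{itemize}
\end{theorem}

For $\epsilon<1$, the function $\bar A$ has a single well, so no barrier in $\bar A$ causes the slowdown. Instead, the Langevin drift acts as a memory. Each move extracts one bit from the Gaussian noise, and the position records all bits so far. When the recent bits look typical for $\D$, the drift sends the chain to the bottom of the well. A repulsive term in $V$, which the reconstruction ignores, biases the bits, and mM-MCMC then fails this test exponentially many times.

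\begin{proof}
Let $p$ be the maximiser in~\eqref{eq:s}, and set
\[
j=\left\lceil\frac{T}{4+4\delta\sqrt T}\right\rceil,\qquad l=T-j-2\ge1,\qquad N=\left\lfloor\frac j2\,e^{ls-\delta\sqrt l}\right\rfloor .
\]
Consider binary words of length at most $N+1$. A word \emph{passes} if its length is a multiple of $j$ and at least $l$, and its last $l$ letters sum to at least $lp-\sqrt l$. A word is \emph{terminal} if it passes or has length $N+1$. Give the non-terminal words $u$ distinct labels $\iota(u)\in\{1,2,\dots\}$, with smaller labels for longer words. The construction has one large parameter $\Lambda$. Below, $o(1)$ refers to $\Lambda\to\infty$ with $T$ and $\alpha$ fixed.

\paragraph{The approximate free energy.}
Put $c(u)=\Lambda^{2\iota(u)}$ for non-terminal $u$, and $c(u)=0$ for terminal $u$. Define $z_p$ by $\PP(\sqrt2G>z_p)=p$. Each non-terminal word has a cell $c(u)+[-\Lambda-\Lambda^{-1},\Lambda+\Lambda^{-1}]$, which contains two \emph{plateaus}
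\[
I_0(u)=c(u)+[-\Lambda,\,z_p-\Lambda^{-1}],\qquad I_1(u)=c(u)+[z_p,\,\Lambda].
\]
We say that the points of $I_i(u)$ \emph{carry} the word $ui$. Choose a smooth function $F$ that vanishes outside the cells, equals $c(ui)$ on $I_i(u)$, and takes values in $[0,c(u)/\Lambda^2]$ on the cell of $u$. For large $\Lambda$, we have $F=0$ on $(-\infty,\Lambda]$ and $0\le F(z)\le2|z|/\Lambda^2$. Define
\[
\bar A(z)=\frac{z^2}2-\int_0^zF .
\]
Then $|\bar A'(z)-z|\le\epsilon|z|$, and $\bar\mu_0$ is within $o(1)$ of $\mathcal N(0,1)$ in total variation. The Langevin proposal is $z'=F(z)+\sqrt2G$, and the logarithm of its Hastings ratio is
\begin{equation}\label{eq:hastings}
\bar A(z)-\bar A(z')-\tfrac14\big(z-F(z')\big)^2+\tfrac14\big(z'-F(z)\big)^2 .
\end{equation}

\paragraph{The macroscopic sampler is fast.}
If $|z'|\le|z|/2$, then~\eqref{eq:hastings} is at least $(\frac12-\frac18-\frac14-o(1))z^2\ge0$. Hence a proposal is accepted with probability $1-o(1)$, uniformly in $|z|\ge\Lambda$.

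If $F(z)=0$ and $|z'|\le\Lambda$, then~\eqref{eq:hastings} is at least $-z'^2/4$. So $\tilde q(z'|z)$ is at least $2^{-1/2}$ times the standard normal density there. The next state again lies in $\{F=0\}$ with probability $1-o(1)$. Applying this minorisation twice gives
\begin{equation}\label{eq:bottom}
\norm{\D^t(\cdot|z)-\bar\mu_0}_{TV}\le(1-2^{-1/2})^2+o(1)\qquad\text{if }F(z)=0\text{ and }t\ge2 .
\end{equation}

Now start from any $z$ with $F(z)\neq0$. The parts of the cells outside the plateaus have total length $o(1)$. Up to probability $o(1)$, the chain is therefore on a plateau or in $\{F=0\}$ after one step. While it carries a non-terminal word, each step appends an independent Bernoulli$(p)$ letter, again up to probability $o(1)$.

Within $l+j-1$ such steps, the chain either meets a terminal word or reaches a length that is a multiple of $j$ with the last $l$ letters all new. By Hoeffding's inequality, those letters pass with probability at least $1-e^{-2}$. So the chain hits $\{F=0\}$ by time $l+j=T-2$ with probability at least $1-e^{-2}-o(1)$. Since $e^{-2}+(1-2^{-1/2})^2<0.23$, inequality~\eqref{eq:bottom} gives $\tmix(\D)\le T$.

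\paragraph{The microscopic potential.}
Define $y_\alpha$ by $\PP(G\le y_\alpha)=\alpha$. Let $W$ be smooth and bounded, zero on $(-\infty,y_\alpha]$ and positive elsewhere. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on every $I_1(u)$, and equal to $0$ on every $I_0(u)$ and outside the cells. Put
\[
V(z,y)=\bar A(z)+\frac{y^2}2+\Lambda\chi(z)W(y),\qquad w(z,y)=e^{-\Lambda\chi(z)W(y)}.
\]
The scheme is $\alpha$-accurate, because $w=1$ for $y\le y_\alpha$.

\paragraph{The mM-MCMC chain is slow.}
Start with $z\in I_0(\emptyset)$, where $w=1$. From a state with $w=1$, a reconstruction over $I_0(u)$ is always accepted. A reconstruction over $I_1(u)$ is accepted with new weight $1$ with probability $\alpha$, and with a smaller weight with probability $o(1)$. Until a terminal word appears, and up to probability $o(1)$ over $N$ steps, each step therefore either leaves the state unchanged or appends a letter. The appended letters are independent, and equal $1$ with probability
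\[
p'=\frac{\alpha p}{1-p+\alpha p}.
\]
Such a letter $B$ satisfies $\E e^{\delta B}=1/(1-p+\alpha p)$, and the initial letter $0$ can only lower a sum. By Markov's inequality, the word of any given length passes with probability at most
\[
e^{-\delta(lp-\sqrt l)}(1-p+\alpha p)^{-l}=e^{-ls+\delta\sqrt l}.
\]

Suppose $N\ge1$. At time $N-1$, the word has length at most $N$, so at most $N/j$ lengths have been tested. With probability at least $1/2-o(1)$, none has passed, and then $z\ge\Lambda$. But $\mu(z\ge\Lambda)=o(1)$ by~\eqref{eq:compare}. Thus, in all cases,
\[
\tmix(\K)\ge\max\{1,N\}\ge\frac j4\,e^{ls-\delta\sqrt l}.
\]
We have $j\ge\frac T4e^{-\delta\sqrt T}$. From $s\le\min\{\delta,\delta^2/8\}$ we also get $(T-l)s=(j+2)s\le3\delta+\delta\sqrt T/32\le2\delta\sqrt T$. This proves~\eqref{eq:lower} and part~(i).

\paragraph{Exact free energy.}
For part~(ii), we insert a relay step between letters. Take $c(u)=\Lambda^{4\iota(u)}$ and $c'(u)=\Lambda^2c(u)$ for non-terminal words, and $c=c'=0$ for terminal words. Add a cell around each non-zero $c'(u)$, with the single plateau $c'(u)+[-\Lambda,\Lambda]$. On this plateau set $F=c(u)$ and $\chi=0$, and on $I_i(u)$ set $F=c'(ui)$. The bounds on $F$ are unchanged. Each letter now takes two macroscopic steps, so the argument above gives $\tmix(\D)\le2T$.

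Replace $V$ by $V+\log m(z)$, with $m$ computed from the weight $w$ above. The marginal of the new Gibbs measure is $\bar\mu_0$, and the new weight $\alpha w/m$ satisfies~\eqref{eq:accuracy}. Up to probability $o(1)$, a chain that carries a non-terminal word waits or moves to the relay plateau of that word. There the weight is $\alpha$. From the relay plateau, a reconstruction over $I_0(u)$ is always accepted, and one over $I_1(u)$ is accepted with probability $\E\min\{1,w/m\}=\alpha+o(1)$. The letters thus have the same law as before, and~\eqref{eq:lower} follows.
\end{proof}

\begin{remark}
Rescaling $y$ makes the fast variable as stiff as we like without changing either mixing time. Restricting $z$ to a large compact interval changes the transition probabilities by only $o(1)$. By part~(ii), inequality~\eqref{eq:VS}, with the constants from its proof, therefore does not extend to any $\alpha<1$, even when $H$ is compact and the free energy is exact.
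\end{remark}

\subsection{The accuracy needed to keep the macroscopic mixing time}\label{sub:threshold}

For $T\ge4$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give~\eqref{eq:main}. We record two consequences.

\begin{corollary}
For fixed $\alpha\in(0,1)$, we have $M(T,\alpha)=S(\alpha)^{T+O(\sqrt T)}$. For a sequence $\alpha_T\in(0,1)$, we have $M(T,\alpha_T)=O(T)$ if and only if $1-\alpha_T=O(T^{-1/2})$.
\end{corollary}

\begin{proof}
The first claim is immediate from~\eqref{eq:main}. Put $\delta_T=\log(1/\alpha_T)$. If $\delta_T\sqrt T$ is bounded, then so is $Ts\le T\delta_T^2/8$, and $M=O(T)$.

Otherwise, $\delta_T\sqrt T\to\infty$ along a subsequence. Since $M$ is non-increasing in $\alpha$, we may replace $\delta_T$ by $\min\{\delta_T,T^{-1/4}\}$. Then $s\sim\delta_T^2/8$, so $Ts-4\delta_T\sqrt T\to\infty$ along the subsequence, and $M/T$ is unbounded.
\end{proof}

\section{Mixing time of mM-MCMC with Brownian proposals}\label{sec:brownian}

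The example of Theorem~\ref{thm:lower} needs exponentially many cells, and a drift that can jump from any of them to the bottom of the well. Brownian proposals cannot do this. We prove a polynomial upper bound in Section~\ref{sub:bupper}, and show in Section~\ref{sub:blower} that its exponent is optimal for one reaction coordinate.

\subsection{A polynomial upper bound}\label{sub:bupper}

\begin{theorem}\label{thm:bupper}
Consider an $\alpha$-accurate scheme with Brownian proposals on $H\subset\R^n$ and $\tmix(\D)\le T$. Then $R:=\operatorname{diam}(H)/\sqrt{2\Delta t}\le16\sqrt n\,T$, and
\[
\tmix(\K)\le C_n\,\alpha^{-2}\,T\,(1+R)^n\,\log^{2+n/2}(2T/\alpha),
\]
where $C_n$ depends only on $n$.
\end{theorem}

The bound needs no regularity of $\bar A$ and does not depend on the range of its values. It is a continuous analogue of Jerison's bound for finite chains by the number of states times the relaxation time, up to logarithms~\cite{Jerison}. We divide the values of $\bar\mu_0$ into about $(1+R)^n$ bands, and show that the chain climbs each band in about one relaxation time.

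\begin{proof}
Rescale so that $2\Delta t=1$. In $T$ steps, $\D$ travels an expected distance of at most $\sqrt nT$. Every ball of radius $8\sqrt nT$ with centre in $H$ thus has $\bar\mu_0$-mass at least $7/8-1/4>1/2$. Any two such balls meet, which bounds $R$.

The volume of $H$ is at most $v=(1+R)^n$. With a small constant $c_n\le1/40$, put
\[
\eta=c_n\left(\frac{\alpha^3}{Tv}\right)^2,\qquad t_0=\left\lceil\frac2\gamma\log\frac1\eta\right\rceil,\qquad\ell_*=\frac{\alpha\eta}v .
\]
For $\ell\ge0$, define
\[
B_\ell=\{x:\bar\mu_0(\xi(x))\le\ell\},\qquad E_\ell=\{x:\bar\mu_0(\xi(x))\ge\ell,\ w(x)\ge\alpha/2\}.
\]

(i) \emph{The chain rises above its current level.} Let $x\in E_\ell$ with $0<\ell\le\ell_*$. Then $\tilde q(z'|\xi(x))\le\bar\mu_0(z')/\ell$ and $\alpha_F(x'|x)\le2w(x')/\alpha$. The probability of a move is at least $3\alpha/(4T)\ge\gamma$. By~\eqref{eq:compare}, the state after the first move has density at most $3T/(\alpha^2\ell)$ with respect to $\mu$. This state is independent of the time of the move, which exceeds $t_0$ with probability at most $\eta^2$. For $t\ge2t_0$ and every measurable $B$, Lemma~\ref{lem:gap} gives
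\[
|\K^t(B|x)-\mu(B)|\le\eta^2\Big(1+\sqrt{3T\mu(B)/(\alpha^2\ell)}\Big).
\]
We have $\mu(B_\ell)\le\ell v/\alpha\le\eta$ and $3Tv/\alpha^3\le1/\eta$. Hence, for $t\ge2t_0$,
\begin{equation}\label{eq:rise}
\K^t(B_\ell|x)\le3\eta\quad(x\in E_\ell),\qquad\norm{\K^t(\cdot|x)-\mu}_{TV}\le2\eta\quad(x\in E_{\ell_*}).
\end{equation}

(ii) \emph{The bands.} Write $Q_z=\mathcal N(z,I)$ and $b=(8\log(1/\eta))^{-1/2}$. If $|z-u|\le b$, a Gaussian tail bound gives $Q_z(dQ_z/dQ_u>e)\le\eta$. Thus $Q_z(B)\le eQ_u(B)+\eta$ for all $B$. Choose a $b$-net of $H$ with $O_n(vb^{-n})$ points. For each net point $u$ and each $1\le k\le\lceil\log_2(1/\eta)\rceil$, put
\[
\ell_{u,k}=\inf\{\ell\ge0:Q_u(\bar\mu_0>\ell)\le2^{-k}\}.
\]
Let $0=\ell_0<\dots<\ell_L=\ell_*$ list $0$, $\ell_*$ and all the $\ell_{u,k}$ between them. Then $L=O_n(v\log^{1+n/2}(1/\eta))$.

Let $i<L$. If $Q_u(\bar\mu_0>\ell_i)>2^{-k}$, then $\ell_{u,k}>\ell_i$. Hence $\ell_{u,k}\ge\ell_{i+1}$, and $Q_u(\bar\mu_0\ge\ell_{i+1})\ge2^{-k}$. Taking the least such $k$, if there is one, gives $Q_u(\bar\mu_0>\ell_i)\le2Q_u(\bar\mu_0\ge\ell_{i+1})+\eta$. Passing from $z$ to a nearby net point and back, we obtain
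\begin{equation}\label{eq:bands}
Q_z(\bar\mu_0>\ell_i)\le15\,Q_z(\bar\mu_0\ge\ell_{i+1})+10\eta\qquad\text{for all }z\in H .
\end{equation}

(iii) \emph{Climbing one band.} Let $p_-$ and $p_+$ be the masses that $\tilde q(\cdot|z)$ gives to $\{\bar\mu_0\le\ell_i\}$ and $\{\bar\mu_0\ge\ell_{i+1}\}$. The macroscopic acceptance probability is non-decreasing in $\bar\mu_0(z')$. So~\eqref{eq:bands} implies
\[
\frac3{4T}\le a(z)\le p_-+16p_++10\eta ,
\]
and $p_-+16p_+\ge1/(2T)$. A reconstruction is accepted with new weight at least $\alpha/2$ with probability at least $\int w\,1_{\{w\ge\alpha/2\}}\,d\bar\nu\ge\alpha/2$. For every state $x$, it follows that
\[
\K(B_{\ell_i}\cup E_{\ell_{i+1}}|x)\ge\alpha p_-+\frac\alpha2p_+\ge\frac\alpha{64T}\ge\frac\gamma{32}.
\]
The chain therefore visits $B_{\ell_i}\cup E_{\ell_{i+1}}$ at some time in $(2t_0,34t_0]$, except with probability $\eta^2$. If it starts in $E_{\ell_i}$ with $i\ge1$, it visits $B_{\ell_i}$ at such a time with probability at most $96t_0\eta$, by~\eqref{eq:rise}. For $i=0$, the set $B_0$ is empty and the start may be arbitrary.

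From any state, the chain thus reaches $E_{\ell_*}$ within $34t_0L$ steps, except with probability $97t_0L\eta$. For small $c_n$, we have $97t_0L\eta+2\eta\le1/4$. Then~\eqref{eq:rise} gives $\tmix(\K)\le36t_0L$. Finally, $\log(1/\eta)=O_n(\log(2T/\alpha))$ by the bound on $R$.
\end{proof}

\subsection{A nearly quadratic lower bound for one reaction coordinate}\label{sub:blower}

\begin{theorem}\label{thm:blower}
Let $0<\alpha<1$ and $0<\epsilon<1/6$. For all sufficiently large $T$, there is an $\alpha$-accurate scheme with Brownian proposals such that
\[
\tmix(\D)\le T\qquad\text{and}\qquad\tmix(\K)\ge T^{2-6\epsilon}.
\]
Here $H$ is a compact interval, and $\bar A$ is piecewise linear with jumps.
\end{theorem}

The approximate free energy is a steep ramp with narrow pits. A chain runs quickly down the ramp, but moves slowly from pit to pit. The pits are arranged so that a run of $k$ equal choices leads into a deeper lane. Such runs are rare for $\D$, which soon returns to the ramp. They are much more frequent for $\K$, which stays in the pits.

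\begin{proof}
Let $\rho=1/(1+\alpha)>1/2$, and fix an integer $k$ with $40(2\rho)^{-k}\le\epsilon$. Take $2\Delta t=1$ and
\[
b=4\lceil4\rho^{-k}\log T\rceil,\qquad\Lambda=(\log T)^{1/4},\qquad v=T^{-1+2\epsilon},\qquad N=\lfloor T^{1-3\epsilon}\rfloor .
\]
Asymptotic notation now refers to $T\to\infty$.

\paragraph{The landscape.}
Put $L_g=4k\Lambda bg$ and $H=[-k\Lambda,L_N+3]$. For $0\le r<Nb$ and $0\le i\le k$, the \emph{pit} $(r,i)$ is the interval with left end point $\Lambda(4kr-i)$ and length $ve^{-\Lambda^2\psi_i}$, where
\[
\psi_0=0,\qquad\psi_i=\tfrac12\big((4k+i-1)^2-1\big)\quad(i\ge1).
\]
We call $r$ the round of the pit. Block $g\in\{1,\dots,N\}$ consists of the rounds $(g-1)b\le r<gb$. A pit is \emph{upper} if $i<k$ and \emph{deep} if $i=k$. We omit the deep pits of block $N$. The interval $[L_N+2,L_N+3]$ is the \emph{floor}, and the rest of $H$ outside the pits is the \emph{ramp}.

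Define $U(z)=-\min\{z,L_N+2\}$ outside the pits, and let $U$ be constant on each pit. On the upper pits of block $g$, its values lie in $(-L_g-1,-L_g)$ and decrease strictly in the lexicographic order of $(r,i)$. On the deep pits of block $g$, they lie in $(-L_{g+1},-L_{g+1}+1)$ and decrease strictly in $r$.

Let $\bar A=\vartheta U$, and reconstruct $y\sim\mathcal N(0,1)$. Set $w(z,y)=e^{-\vartheta}$ if $z$ lies in a pit $(r,0)$ and $y>y_\alpha$, and $w=1$ otherwise. With $\mu\propto w\bar\mu$, the scheme is $\alpha$-accurate.

Given $T$, we choose $\vartheta$ so large that the floor has $\bar\mu_0$-mass at least $1-1/T$, and that the following moves have probability at most $T^{-3}$ per step:
\begin{itemize}
\item moves that increase $U$, from a pit or from the floor;
\item moves that increase $U$, from the ramp to the ramp;
\item moves from $w=1$ to $w<1$.
\end{itemize}
Proposals longer than $\log T$ also have probability at most $T^{-3}$. We treat all these moves as rejected. Over $T^2$ steps, this changes probabilities by $o(1)$.

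\paragraph{Jumps between pits.}
From any point, a proposal lands in a pit with probability at most $2v$. We call a move out of a pit a \emph{jump}. The \emph{regular} successors of an upper pit $(r,i)$ are $(r,i+1)$ and $(r+1,0)$, when they exist. The regular successor of a deep pit $(r,k)$ is $(r+1,k)$, or $(r+1,0)$ if $r$ is the last round of its block.

In Appendix~\ref{app}, we prove the following for every deep pit, and for every upper pit outside the last round of its block. The estimates are uniform in the position within the pit.
\begin{itemize}
\item[(a)] The probabilities of proposing the regular successors are at least $vT^{-o(1)}$, and they agree up to a factor $1+O(e^{-\Lambda^2/2})$.
\item[(b)] The probabilities of proposing all other lower pits $(r',i')$, summed with weights $2^{|r'-r|}$, are smaller by a factor $O(e^{-\Lambda^2/2})$.
\end{itemize}
Up to these errors, $\D$ chooses between two regular successors with equal probability. The kernel $\K$ multiplies the probability of entering a pit $(r,0)$ by $\alpha$. So it chooses $(r,i+1)$ with probability $\rho$, and $(r+1,0)$ with probability $1-\rho$.

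\paragraph{The macroscopic sampler is fast.}
From an upper pit in the last round of block $g$, the lower interval $[L_g+1,L_g+2]$ is proposed with probability $T^{-o(1)}$, which is much larger than $v$. The next jump therefore leaves the pits with probability $1-o(1)$.

From any pit, $O(b)$ regular jumps lead to such an upper pit or to the first pit of a block. From the first pit of a block, fair regular jumps reach the last round without entering a deep pit with probability at least $(1-2^{-k})^b\ge T^{-\epsilon}$. Since $be^{-\Lambda^2/2}\to0$, the chain leaves the pits within $O(b)$ jumps with probability at least $T^{-\epsilon}/2$. By~(a), the expected time to leave the pits is at most $T^{\epsilon+o(1)}/v=o(T)$.

On the ramp, the chain never retreats, and it advances by at least $1/2$ with probability bounded below. The ramp has length $T^{1-3\epsilon+o(1)}=o(1/v)$. With probability $1-o(1)$, the chain thus reaches the floor in $o(T)$ steps without entering another pit. On the floor, the transition density is bounded below by a constant. Hence $\tmix(\D)\le T$.

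\paragraph{The mM-MCMC chain is slow.}
Start in the pit $(0,0)$ with $w=1$. A jump between pits changes the round by at most $\log T<b/4$. From a deep pit, or from an upper pit in the first half of its block, all lower points outside the pits are more than $\log T$ away. The chain can therefore leave the pits only from an upper pit in the second half of a block. Until it meets such a pit, it enters the upper pits of each block at most once, and does so in the first quarter of that block.

Put $\lambda=1+\rho^k\le2$ and $\phi_i=(\rho^{-k}-\rho^{-i})/(1-\rho)$, so that $\phi_k=0$. A direct calculation gives
\[
\rho\,\phi_{i+1}+(1-\rho)\,\lambda\,\phi_0=\phi_i-\rho^k\qquad(0\le i<k).
\]
For large $T$, the fixed slack $\rho^k$ absorbs the errors in~(a) and~(b). So $\lambda^r\phi_i$ is a supermartingale along the jumps from upper pits in the first half of a block $g<N$. By optional stopping, the probability of going from the first quarter to an upper pit of the second half, before any deep pit, is at most
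\[
\frac{\phi_0}{\phi_{k-1}}\,\lambda^{-b/4}=O(T^{-2}).
\]
A union bound shows that, with probability $1-o(1)$, the chain stays in the pits until it enters block $N$. This takes at least $N-1$ jumps. In $t=\lceil T^{2-6\epsilon}\rceil$ steps, the expected number of jumps into pits is at most $2vt=o(N)$. At time $t$, the chain is thus in a pit with probability $1-o(1)$. The pits have $\mu$-mass at most $1/(\alpha T)$, so $\tmix(\K)>t$.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

A uniform bound on the reconstruction error protects the spectral gap of mM-MCMC, but it does not protect the burn-in from a cold start. At fixed accuracy $\alpha$, a macroscopic mixing time $T$ can become $S(\alpha)^{T+O(\sqrt T)}$, and no more. An error of order $T^{-1/2}$ is the largest that is always harmless. For one reaction coordinate, Langevin proposals attain the exponential worst case, while the worst case for Brownian proposals is $T^{2+o(1)}$.

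Three questions remain. First, when the free energy is exact, Theorems~\ref{thm:upper} and~\ref{thm:lower} only place the base of the exponential between $\sqrt{S(\alpha)}$ and $S(\alpha)$. Second, we have proved that the exponent $n+1$ for Brownian proposals is optimal only for $n=1$. Third, the function $\bar A$ in Theorem~\ref{thm:lower} has a very large second derivative on a small set. We do not know how much smaller the worst case is when $\bar A$ is convex or has a bounded Hessian.

\appendix

\section{Proposal probabilities between pits}\label{app}

This appendix verifies statements~(a) and~(b) from the proof of Theorem~\ref{thm:blower}. From any point of the pit $(r,i)$, the pit $(r',i')$ is proposed with probability
\begin{equation}\label{eq:cost}
\frac v{\sqrt{2\pi}}\exp\Big(-\tfrac12\Lambda^2\Gamma+O\big(v\Lambda(1+|r'-r|)\big)\Big),\qquad
\Gamma=2\psi_{i'}+\big(4k(r'-r)-i'+i\big)^2 .
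\end{equation}
The cost $\Gamma$ is an integer. We claim that, among the lower pits, it is minimised exactly by the regular successors.

Let $(r,i)$ be an upper pit outside the last round of its block. The lower pits are those that follow it in lexicographic order, together with the earlier deep pits of its block. The regular successors have $\Gamma=(4k+i)^2\le(5k-1)^2$. The pits $(r,i')$ with $i'\ge i+2$, and $(r',0)$ with $r'\ge r+2$, clearly cost more. Every remaining lower pit has $r'\ne r$ and $i'\ge1$, so that
\[
\Gamma\ge(16k^2-1)+9k^2>(5k-1)^2 .
\]

Now let $(r,k)$ be a deep pit. All lower pits have $r'>r$, and those with $r'\ge r+2$ cost at least $64k^2$. If $r$ is not the last round of its block, the only lower pit in round $r+1$ is $(r+1,k)$, which costs $41k^2-10k$. If $r$ is the last round, then $(r+1,0)$ is lower and costs $25k^2$. The other pits of round $r+1$ then cost at least $32k^2-1$. This proves the claim.

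The minimal cost is at most $41k^2$, and $\Lambda^2=o(\log T)$. So~(a) follows from~\eqref{eq:cost}. Every other cost exceeds the minimum by at least $1$, and the costs grow quadratically in $|r'-r|$. Summing~\eqref{eq:cost} with weights $2^{|r'-r|}$ therefore gives~(b).

\end{document}
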